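# Sharp Large-Domain Sample Sizes for Multiple Quantiles under Local Differential Privacy: One Report versus Many

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many users are needed to estimate $k$ quantiles of an arbitrary distribution on $B$ ordered values, each to rank error $\alpha$, under $\varepsilon$-local differential privacy (LDP). We let $B\to\infty$ with $k$ and the confidence level fixed, $\varepsilon$ bounded, $\alpha\varepsilon\to0$, and the levels at least $4\alpha$ from each other and from $0$ and $1$. If every user reports once, the optimal number of users is $(1+o(1))\log B/\{2\alpha^2s(\varepsilon)^2\}$, for an explicit function $s$ that does not depend on $k$. We then allow the server to revisit users under the same total privacy budget. The asymptotic fraction of users saved is at most $1/k$. It is positive for every fixed $\varepsilon$, and of order $1/k$ for fixed $\varepsilon<\log3$. As $\varepsilon\to0$, it equals $1/(k+1)$ for odd $k$ and lies between $1/(k+1)$ and $1/k$ for even $k$. For odd $k$ this saving is attained by a majority rule for spending the budget, and the converse is a Plotkin-type bound for fully interactive protocols.

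## 1 Introduction

Quantiles are usually wanted several at a time, and often for data with ties, gaps, or a very wide admissible range. Without privacy these features are harmless, because sample quantiles have the same rank guarantee for every distribution. Under local differential privacy (LDP), where users randomize their own records [15, 5], the server must also search for the quantiles. On a large domain, this search determines the sample size.

One line of work on LDP quantiles assumes a regular distribution. Liu et al. [18] give self-normalized inference for one quantile. Hu and Liu [10] treat a fixed collection of quantiles from one report per user, and Liu and Hu [17] let the collection grow. These results need positive local densities. The analysis in [10] optimizes within a class of categorical oracles, and it does not cover the tied salary data used there as an illustration.

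A second line is distribution-free. On $B$ ordered values, hierarchical noninteractive methods estimate all quantiles to rank error $\alpha$ with $O(\log^3B/(\alpha^2\varepsilon^2))$ users [4, 7, 2]. The closest earlier result is that of Aamand et al. [1]. Using noisy binary search [14, 8], they show that a single quantile needs $\Theta(\log B/(\alpha^2\varepsilon^2))$ users when $\varepsilon<1$ and each user reports once.

Privacy does not require that a user report only once. Revisiting users helps greatly for certain pointer-jumping problems [11, 12], while it does not improve the rates of several standard estimation problems [6, 16]. Two questions therefore underlie the design in [10]. What is the best use of one report when $k$ quantiles must share it? And how much is lost by never asking again?

We address both questions for fixed $k$, separated levels, $B\to\infty$, bounded $\varepsilon$, and $\alpha\varepsilon\to0$ (Assumption 1).

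- We find the leading constant of the sample size over all one-report protocols. It does not depend on $k$, and its formula changes at $\varepsilon=\log3$.
- We prove that no fully interactive protocol saves more than a fraction $1/k$ of these users. Nevertheless, at every fixed $\varepsilon$, two reports per user are strictly better than one.
- For $\varepsilon\to0$ and odd $k$, we determine the fully interactive sample size to first order:
$$\frac{k}{k+1}\cdot\frac{2\log B}{\alpha^2\varepsilon^2}.$$
Every symmetric grid containing the median has odd $k$.

Our protocols borrow prefix extension from heavy-hitter algorithms [3, 22], hashing to arcs from [21, 20], and two-valued likelihoods from [13]. The converse combines Plotkin's counting argument [19] with a likelihood-ratio method in the style of Wolfowitz [23]. Its pairwise step is related to the dependence-balance bound for feedback channels [9].

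Section 2 describes the model and the protocol, and Section 3 gives the results. Section 4 evaluates the constants, Section 5 lists what remains open, and Appendix A contains the proofs.

## 2 Methodology

We use the transcript definition of local privacy. Write $[B]=\{1,\dots,B\}$ and $L=\log B$. Logarithms are natural.

**Definition 1** (Interactive LDP [11])**.** *Users $1,\dots,n$ hold $X_1,\dots,X_n\in[B]$. A protocol collects a bounded number of reports. At time $t$, the server uses public randomness and earlier reports to choose a user $i_t$ and a kernel $\kappa_t$, and this user publishes $Y_t\sim\kappa_t(\cdot\mid X_{i_t})$. The protocol is $\varepsilon$-LDP if changing one $X_i$ changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. General protocols are called fully interactive. A protocol is sequential if no user reports twice.*

Writing the kernels as densities, put $w_{i,t}(x)=\prod_{r\le t:\,i_r=i}\kappa_r(Y_r\mid x)$. The first $t$ reports have density $\prod_iw_{i,t}(X_i)$. Privacy is therefore equivalent to the almost sure inequalities

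$$w_{i,t}(x)\le e^\varepsilon w_{i,t}(x')\qquad\text{for all }i,t,x,x'.\tag{1}$$

**Problem setup.** The $X_i$ are i.i.d. with law $P$ and distribution function $F$. For levels $0<\tau_1<\dots<\tau_k<1$, let $Q_j=Q(\tau_j)$, where $Q(\tau)=\min\{x:F(x)\ge\tau\}$. A point $q$ is *$\alpha$-accurate* for $\tau$ if

$$F(q-1)\le\tau+\alpha\qquad\text{and}\qquad F(q)\ge\tau-\alpha.$$

A protocol *succeeds* if it returns $\hat q_1\le\dots\le\hat q_k$ with each $\hat q_j$ $\alpha$-accurate for $\tau_j$. Let $n_{\rm full}$ be the least $n$ for which some $\varepsilon$-LDP protocol succeeds with probability at least $1-\beta$ under every $P$. Define $n_{\rm seq}$ in the same way for sequential protocols.

**Assumption 1.** *The numbers $k\ge1$, $\beta\in(0,1)$ and $\varepsilon_0<\infty$ are fixed, and $B\to\infty$. The parameters $\alpha,\varepsilon,\tau_j$ may depend on $B$, subject to $0<\varepsilon\le\varepsilon_0$, $\alpha\varepsilon\to0$, and $\tau_{j+1}-\tau_j\ge4\alpha>0$ for $0\le j\le k$, where $\tau_0=0$ and $\tau_{k+1}=1$.*

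Assumption 1 covers fixed $\varepsilon$ with $\alpha\to0$, and fixed $\alpha$ with $\varepsilon\to0$, at any speed. Define

$$s=s(\varepsilon):=\begin{cases}\tfrac12\sinh\varepsilon,&\varepsilon\le\log3,\\[1mm]\dfrac{e^\varepsilon-1}{1+\sqrt{1+e^\varepsilon}},&\varepsilon\ge\log3,\end{cases}\qquad\qquad d:=1-e^{-\varepsilon}.\tag{2}$$

**Reporting rules.** The server will narrow one interval around each quantile. For each user it tracks the likelihood on each of these intervals, called a marker. It also tracks the likelihood values left behind on discarded intervals.

**Definition 2** (Reporting rule)**.** *A rule starts with markers $z_1=\dots=z_{k'}=1$ and the set $\mathcal Z=\{1\}$. Each of its $S$ steps has two parts.*

*(i) Shift. Draw $T$ from a finitely supported law with mean zero. Add it to every marker and every element of $\mathcal Z$.*

*(ii) Split. Choose $z_j^-\le z_j\le z_j^+$ and include $z_j^\pm$ in $\mathcal Z$. Independently over $j$, replace $z_j$ by $z_j^+$ with probability $p_j$ and by $z_j^-$ otherwise, where $p_j$ preserves the mean.*

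*The choices may depend on the history and must treat the markers symmetrically. The rule is $\varepsilon$-legal if, after every step, $\mathcal Z\cup\{1\}\subset[a,e^\varepsilon a]$ for some $a>0$.*

Let $\sigma_t^2$ be the expectation of $(z_j-z_j^-)(z_j^+-z_j)$ at the $t$th split, and let $\sigma^2=\sum_t\sigma_t^2$. By symmetry, these do not depend on $j$.

**From a rule to reports.** Fix a set $\mathcal P\subset[B]$. Attach the markers to disjoint intervals, each cut into subintervals called children. A spare marker is attached to a dummy interval with one empty child. For each user, keep a function $z$ on $[B]$, initially $1$. On the part of $\mathcal P$ inside an interval, $z$ equals that interval's marker.

For each user and step, draw independent public hashes $H(J)\sim\mathrm{Unif}[0,1)$, one per child $J$. A report is a pair $(T,U)$. Its *reference law* draws $T$ from the rule and $U\sim\mathrm{Unif}[0,1)$ independently. For a child $J$ of an interval whose shifted marker is $z_j$, define the score

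$$\xi(J)=\begin{cases}z_j^+-z_j,&\{U+H(J)\}\bmod1<p_j,\\z_j^--z_j,&\text{otherwise.}\end{cases}$$

Put

$$z'(x)=z(x)+\mathbf 1\{x\in\mathcal P\}\Big[T+\sum_J\xi(J)\mathbf 1\{x\in J\}\Big].\tag{3}$$

A user holding $x$ draws $(T,U)$ with density $z'(x)/z(x)$ relative to the reference law. This density integrates to one for every value of the hashes. The server then replaces $z$ by $z'$ and each interval by one child $J$, whose marker becomes $z_j+\xi(J)$.

**The search.** Fix $\eta\in(0,1/10)$ and a rule with at least $k$ markers. Set

$$\alpha'=\frac\alpha\eta,\quad m=2(1-\eta)\alpha,\quad g=\eta^3L,\quad g_t=\frac{g\sigma_t^2}{\sigma^2},\quad N_t=\lceil e^{(1-5\eta)g_t}\rceil,\quad n_0=\Big\lceil\frac{2g}{m^2\sigma^2}\Big\rceil.$$

Below, Coarse denotes the single-quantile protocol of [1], stated in Lemma 1. Every call to it uses new users.

**Algorithm 1** Joint quantile search with a reporting rule

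1. *Pilot.* Use Coarse with accuracy $\alpha'$ to obtain $q_j^\pm$ at the levels $\tau_j\pm2\alpha'$. If such a level lies outside $(0,1)$, or if $\alpha'\ge1/4$, take $q_j^-=1$ or $q_j^+=B$ instead. Let $\mathcal P=\bigcup_j(q_j^-,q_j^+)$. Make every target active, with interval $V_j=[B]$.
2. *Cohort.* Recruit $n_0$ new users and attach one marker to each distinct active interval. For $t=1,\dots,S$, do the following.
   - (a) Cut each active interval $V$ into at most $N_t$ children of size at most $\lceil|V|/N_t\rceil$. Collect the cohort's $t$th reports.
   - (b) For each active $j$, list the children of $V_j$ that contain $q_j^-$ or $q_j^+$. Also list those inside $(q_j^-,q_j^+)$ whose average score is at least $(1-\eta)m\sigma_t^2$. Abort if a list has more than $2+6/\eta^2$ members.
   - (c) For each listed $[a,b]$, estimate $F(a-1)$ and $F(b)$ by binary randomized response, with $\lceil\sqrt L/(\alpha\varepsilon)^2\rceil$ new users per value.
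   - (d) For each active $j$, replace $V_j$ by a child on its list with $\hat F(a-1)<\tau_j-\alpha/4$ and $\hat F(b)\ge\tau_j+\alpha/4$. If there is none, retire $j$, and let $\mathcal G_j$ consist of $B$ and the endpoints of all children of $V_j$.
   - (e) Dismiss the cohort if a target has just retired, or if two targets that shared an interval have just separated.
3. Repeat Step 2 until every active interval is a single point, and take that point as $\hat q_j$.
4. *Finish.* For each retired $j$, round the data up to $\mathcal G_j$. Obtain $\hat q_j$ from Coarse at level $\tau_j-\alpha+\eta\alpha/2$ with accuracy $\eta\alpha/4$. Return the sorted estimates.

## 3 Theoretical results

We begin with the optimal use of one report and then measure the value of further reports.

**Theorem 1** (One report per user)**.** *Under Assumption 1,*

$$n_{\rm seq}=(1+o(1))\frac{\log B}{2\alpha^2s(\varepsilon)^2}.$$

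Thus $k$ quantiles cost no more than one, to first order. The constant is also the same for every $\beta\in(0,1)$, so the sample size has a sharp threshold.

**Theorem 2** (Repeated reports at bounded privacy levels)**.** *Suppose Assumption 1 holds.*

*(i) $\liminf n_{\rm full}/n_{\rm seq}\ge1-1/k$.*

*(ii) If $\varepsilon$ is fixed, then $\limsup n_{\rm full}/n_{\rm seq}<1$.*

*(iii) If $\varepsilon<\log3$ is fixed, then*

$$\limsup\frac{n_{\rm full}}{n_{\rm seq}}\le\frac1{1+c_\varepsilon/k},\qquad c_\varepsilon:=\Big\{\frac{3-e^\varepsilon}{2(1+e^\varepsilon)}\Big\}^2.$$

*The bounds in (ii) and (iii) are achieved with at most two reports per user.*

At high privacy and for odd $k$, the saving can be identified exactly.

**Theorem 3** (Repeated reports at high privacy)**.** *Suppose Assumption 1 holds and $\varepsilon\to0$. If $k$ is odd, then*

$$n_{\rm full}=(1+o(1))\frac{k}{k+1}\cdot\frac{2\log B}{\alpha^2\varepsilon^2},\qquad\frac{n_{\rm full}}{n_{\rm seq}}\to\frac k{k+1}.$$

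*If $k$ is even, every limit point of $n_{\rm full}/n_{\rm seq}$ lies in $[(k-1)/k,\;k/(k+1)]$.*

The converse has a geometric form. Plant $k$ atoms of mass just above $2\alpha$, and regard the $n$ users' normalized likelihoods at each atom as a codeword. Lemma 6 shows that success forces every two codewords to have squared distance at least about $L/\alpha^2$, however the protocol interacts. By (1), the $k$ entries belonging to one user lie in an interval of length about $\varepsilon$. That user therefore contributes at most about $\lfloor k^2/4\rfloor\varepsilon^2$ to the sum of the squared distances.

**Corollary 1** (Distribution-free joint confidence regions)**.** *Under Assumption 1, a sequential protocol with $(1+o(1))L/(2\alpha^2s^2)$ users returns intervals $[q_j^-,q_j^+]$ with the following property. Under every $P$, with probability at least $1-\beta$, we have $Q_j\in[q_j^-,q_j^+]$ and $P(q_j^-<X<q_j^+)\le6\alpha$ for all $j$.*

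The upper bounds come from four rules. A shift or split that is not mentioned is trivial.

**Example 1: one report.** Let $T$ take the values $s$ and $-\min(s,d)$. Split every marker to $\{1,e^\varepsilon\}$ if $T>0$, and to $\{e^{-\varepsilon},1\}$ if $T<0$.

**Example 2: keeping a reserve.** Fix $b\in(1+s,e^\varepsilon)$. Step 1 is Example 1 with $\{1,b\}$ in place of $\{1,e^\varepsilon\}$. Step 2 acts only if $T>0$. If some markers equal $b$, split those markers to $\{1,e^\varepsilon\}$. If all markers equal $1$, split them all to $\{be^{-\varepsilon},b\}$.

**Example 3: recentering.** Let $\varepsilon<\log3$ and $\delta=(d-s)/2$. Step 1 splits every marker to $1\pm\delta$. Step 2 shifts the average of the markers to $1+s$ or $1-s$. It then splits every marker to $\{1,e^\varepsilon\}$ or $\{e^{-\varepsilon},1\}$, respectively.

**Example 4: following the majority.** Let $k$ be odd and $\delta=d/(S+1)$. Before step $t$, all markers sit at the ends of a window of length $t\delta$, initially $[1-\delta,1]$. Extend the window by $\delta$ at the end that holds the majority of the markers. Split those markers to the two ends of the new window.

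**Proposition 1** (Variances of the four rules)**.** *With $k$ markers, Examples 1–4 are $\varepsilon$-legal and satisfy, respectively,*

$$\sigma^2=s^2,\qquad\sigma^2>s^2,\qquad\sigma^2=s^2\Big(1+\frac{c_\varepsilon}k\Big),\qquad\sigma^2\ge\frac{k+1}{4k}\cdot\frac S{S+1}\,d^2.$$

*Every $\sigma_t^2$ is positive. In Example 1, and in Example 4 with fixed $S$, the ratios $\sigma_t^2/\varepsilon^2$ are bounded away from zero for $\varepsilon\le\varepsilon_0$.*

**Proposition 2** (From variance to sample size)**.** *Suppose Assumption 1 holds, with the separation condition weakened to $\alpha\le\tau_1\le\dots\le\tau_k<1$. For each $B$, take an $\varepsilon$-legal rule with fixed numbers $k'\ge k$ of markers and $S$ of steps, and suppose $\min_t\sigma_t^2/\varepsilon^2$ is bounded away from zero. Then Algorithm 1 is $\varepsilon$-LDP, takes at most $S$ reports from each user, and fails with probability $o(1)$ uniformly in $P$. It uses at most*

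$$(1+C\eta+o(1))\frac L{2\alpha^2\sigma^2}$$

*users, where $C$ does not depend on $\eta$.*

Example 4 explains the factor in Theorem 3. A single report must commit to its likelihood window before the server knows which children contain the quantiles. A returning server knows this, and it widens the window at whichever end serves more targets. That end holds at least $(k+1)/2$ markers, compared with $k/2$ on average for an end chosen at random.

## 4 Numerical comparison

For the median, randomized threshold questions reduce the problem to noisy binary search with bias $\alpha\tanh(\varepsilon/2)$. As $B\to\infty$ and then $\alpha\to0$, the optimal search of this kind uses about $L/\{2\alpha^2\tanh^2(\varepsilon/2)\}$ users [8]. Table 1 compares this with Theorem 1 at the privacy levels used in [10].

Table 1: Asymptotic constants, evaluated from (2). The last column is the number of users needed by threshold questions, relative to $n_{\rm seq}$.

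| $\varepsilon$ | $\tanh^2(\varepsilon/2)$ | $s(\varepsilon)^2$ | ratio |
|---|---|---|---|
| 1 | 0.214 | 0.345 | 1.62 |
| 2 | 0.580 | 2.689 | 4.64 |
| 3 | 0.819 | 11.65 | 14.2 |

For the grid sizes $k=3,5,9$ of [10], the high-privacy savings in Theorem 3 are $25\%$, $16.7\%$ and $10\%$. These figures are limits and do not describe finite-sample performance.

## 5 Concluding remarks

Under Assumption 1, one report per user serves any fixed number of quantiles at the first-order cost of one. At fixed $\varepsilon$, the one-report restriction always costs a positive fraction of the users. That fraction is at most $1/k$, because all the targets must share one likelihood window.

We have not determined the exact fully interactive constant for even $k$ or for fixed $\varepsilon$. The order of the saving in $k$ is also open for $\varepsilon\ge\log3$. Algorithm 1 is tuned for the leading constant and scores up to about $B^{\eta^3}$ children per interval, so practical versions need further work.

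## A Proofs

Write $\rho=e^\varepsilon$, $c=\rho-1-2s$ and $\omega=\alpha\varepsilon$. From (2),

$$\begin{aligned}\rho\le3:&\quad s=d(\rho+1)/4\le d,\qquad d+c=2s;\\ \rho\ge3:&\quad d=s/(\zeta-1)\le s,\qquad c=s(\zeta-1),\qquad\text{where }\zeta=\sqrt{1+\rho}\ge2.\end{aligned}\tag{4}$$

In both cases $0\le c\le\rho-1$. Also, $s$ and $d$ are of order $\varepsilon$ on $(0,\varepsilon_0]$.

### A.1 Auxiliary lemmas

**Lemma 1** (Coarse [1])**.** *There is a constant $C=C(\varepsilon_0)$ with the following property. For $M\ge2$, $0<\gamma<1/4$, $\varepsilon\le\varepsilon_0$ and $\tau\in(0,1)$, some sequential $\varepsilon$-LDP protocol uses at most $C\log M/(\gamma^2\varepsilon^2)$ users and, under every distribution on $[M]$, returns a $\gamma$-accurate point with probability at least $1-3/M$.*

Theorem 1.1 and Lemma B.1 of [1] give this for the empirical distribution, with $\varepsilon<1$ and failure probability $1/M$. To obtain the stated form, apply their result with accuracy $\gamma/2$ and privacy level $\min(\varepsilon,1/2)$, and use the Dvoretzky–Kiefer–Wolfowitz inequality.

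**Lemma 2.** *(i) Let $q^\pm$ be $\gamma$-accurate for $\tau\pm2\gamma$, with $q^-=1$ if $\tau-2\gamma\le0$ and $q^+=B$ if $\tau+2\gamma\ge1$. Then $q^-\le Q(\tau)\le q^+$ and $P(q^-<X<q^+)\le6\gamma$.*

*(ii) Let $Q(\tau)\in[a,b]$. If $F(a-1)\ge\tau-\gamma$ or $F(b)\le\tau+\gamma$, then $a$ or $b$ is $\gamma$-accurate. This holds in particular if $P([a,b])\le2\gamma$.*

*(iii) Let $\mathcal G\ni B$ contain a $(1-\eta)\alpha$-accurate point for $\tau$. If $q\in\mathcal G$ is $(\eta\alpha/4)$-accurate at level $\tau-\alpha+\eta\alpha/2$ for the data rounded up to $\mathcal G$, then $q$ is $\alpha$-accurate for $\tau$.*

*(iv) Sorting $\alpha$-accurate estimates of nondecreasing levels preserves their accuracy.*

*Proof.* (i) We have $F(q^--1)<\tau\le F(q^+)$, $F(q^-)\ge\tau-3\gamma$, and $F(q^+-1)\le\tau+3\gamma$.

(ii) This follows from $F(a-1)<\tau\le F(b)$ and monotonicity.

(iii) Rounding does not change $F$ on $\mathcal G$. Hence $F(q)\ge\tau-\alpha$, and every grid point $x<q$ has $F(x)<\tau-(1-\eta)\alpha$. The accurate grid point $q^*$ is therefore at least $q$, and $F(q-1)\le F(q^*-1)\le\tau+\alpha$.

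(iv) The accurate points form an interval whose endpoints are nondecreasing in the level. The $j$th smallest estimate lies between $\min_{l\ge j}\hat q_l$ and $\max_{l\le j}\hat q_l$. □

**Lemma 3.** *If a random variable $Z$ and the constant $1$ lie in a common interval $[a,\rho a]$, then*

$$\operatorname{Var}Z\le s^2+c(\mathbb EZ-1).$$

*Proof.* Put $b=1/a$ and $\mu=b\,\mathbb EZ$, both in $[1,\rho]$. Since $bZ\in[1,\rho]$, we have $b^2\operatorname{Var}Z\le(\mu-1)(\rho-\mu)$. It suffices to show that

$$(\mu-1)(\rho-\mu)/b\le s^2b+c(\mu-b)\qquad\text{for all }\mu,b\in[1,\rho].$$

The left side is convex in $b$ and the right side is affine, so we check $b=1$ and $b=\rho$.

For $b=1$, the inequality is $(\mu-1-s)^2\ge0$.

For $b=\rho$, put $y=1-\mu/\rho\in[0,d]$. The inequality becomes $y(d+c-y)\le s^2$. If $\rho\le3$, this holds because $d+c=2s$. If $\rho\ge3$, then $dc=s^2$ and $d\le c$, so it is the true inequality $(d-y)(c-y)\ge0$. □

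### A.2 Proof of Proposition 1

*Example 1.* All values lie in $[1,\rho]$ or all lie in $[1/\rho,1]$, so the rule is legal. If $\rho\le3$, the two shifts are equally likely, and (4) gives

$$\sigma^2=\tfrac12s(\rho-1-s)+\tfrac12s(d-s)=s^2.\tag{5}$$

If $\rho\ge3$, the positive shift has probability $d/(s+d)=1/\zeta$, and the negative shift leaves no variance. Hence $\sigma^2=s(\rho-1-s)/\zeta=s^2$.

*Example 2.* When $T>0$, all values lie in $[1,\rho]$ or all lie in $[b/\rho,b]$. Condition on $T>0$. Step 1 contributes $s(b-1-s)$ and sends a marker to $b$ with probability $p=s/(b-1)<1$. Splitting the markers at $b$ contributes $p(b-1)(\rho-b)=s(\rho-b)$. These two terms sum to $s(\rho-1-s)$, as in Example 1. The remaining case adds $(1-p)^k(1-b/\rho)(b-1)>0$.

*Example 3.* Since $d/2\le s<d$, we have $0<2\delta\le s$ and $\delta\le d/4\le\tanh(\varepsilon/2)$. The last bound makes step 1 legal. After the shift, all elements of $\mathcal Z$ are within $2\delta$ of $1+s$, or all are within $2\delta$ of $1-s$. As $s+2\delta=d$, step 2 is legal too.

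Let $\bar z$ be the average of the markers after step 1, and let $v=k^{-1}\sum_j(z_j-\bar z)^2$. Then $\mathbb Ev=\delta^2(1-1/k)$. The upper shift has conditional probability $\{1+(\bar z-1)/s\}/2$, whose mean is $1/2$. The variance of the second split, averaged over the markers, is $s(\rho-1-s)-v$ or $s(d-s)-v$. By (5),

$$\sigma^2=\delta^2+s^2-\delta^2(1-1/k)=s^2+\delta^2/k.$$

Finally, $\delta^2=c_\varepsilon s^2$ by (4).

*Example 4.* The window $[l,h]$ contains $\mathcal Z\cup\{1\}$ and has length at most $d$. Since $h\ge1$, we get $l\ge h-d\ge h/\rho$, so the rule is legal. A marker split at step $t$ has variance $t\delta\cdot\delta$. At least $(k+1)/2$ markers are split, so symmetry gives $\sigma_t^2\ge\frac{k+1}{2k}t\delta^2$. Summing over $t\le S$ gives the stated bound.

The assertions about the individual $\sigma_t^2$ follow from these formulas. □

### A.3 Proof of Proposition 2

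*Privacy.* A user outside the cohorts sends one $\varepsilon$-LDP report. For a cohort user, the densities $z'/z$ telescope, so $w_{i,t}(x)$ is proportional to the current $z(x)$. This value belongs to $\mathcal Z\cup\{1\}$, whichever children the server selects. Legality therefore gives (1).

*Number of users.* Active intervals are always equal or disjoint. Step 2(e) is triggered at most $2k$ times. Every other cohort divides the sizes of the active intervals by at least $e^{(1-5\eta)g}$. Rounding does not accumulate, because $\lceil\lceil x/N\rceil/N'\rceil=\lceil x/(NN')\rceil$. Hence there are at most $\lceil L/\{(1-5\eta)g\}\rceil+2k$ cohorts, a number independent of $B$. Together they contain at most $(1+C\eta+o(1))L/(2\alpha^2\sigma^2)$ users.

The pilot uses $O(\eta^2L/\omega^2)$ users, and Step 2(c) uses $o(L/\omega^2)$. In Step 4, pad each grid to $\lceil5e^g\rceil$ points. That step then uses $O(g/(\eta\omega)^2)=O(\eta L/\omega^2)$ users. Since $\sigma^2\le S(\rho-1)^2=O(\varepsilon^2)$, the total is as stated.

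*Auxiliary estimates.* By Lemma 1 and Hoeffding's inequality, with probability $1-o(1)$ every call to Coarse is accurate and every estimate in Step 2(c) has error at most $\alpha/4$. Lemma 2(i) then gives $Q_j\in[q_j^-,q_j^+]$ and $P(q_j^-<X<q_j^+)\le6\alpha'$. These statements are trivial when $\alpha'\ge1/4$. Moreover, any child accepted for $j$ in Step 2(d) contains $Q_j$.

*Scores.* Condition on the past at the time a cohort is recruited, and suppose there has been no error so far. In the *ideal run* of the cohort, each active interval is always replaced by the child containing the quantile of its lowest target. If the estimates in Step 2(c) are accurate, the actual reports agree with the ideal ones until the cohort is dismissed. It therefore suffices to analyze the ideal run, in which the intervals are deterministic and the users are i.i.d.

Write $\mathbb E_0$ for expectation when one user's reports follow the reference law. Given the history and the shift, the scores of distinct children are then independent and centered. In particular, the markers evolve as in Definition 2, and $\mathbb E_0\xi(J)^2=\sigma_t^2$ at step $t$.

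For a user holding $x$, the hashes and the first $t$ reports have density $z'(x)$ relative to this law, with $z'$ as in (3). Thus, for a child $J\subset\mathcal P$,

$$\mathbb E\xi(J)=\sum_xP(x)\,\mathbb E_0[\xi(J)z'(x)]=\sigma_t^2P(J),$$

$$\mathbb E\xi(J)^2\le\sigma_t^2\{1+(\rho-1)P(\mathcal P)\}=\sigma_t^2(1+o(1)).$$

The second line uses $z'=1$ outside $\mathcal P$, $z'\le\rho$ on $\mathcal P$, and $\varepsilon P(\mathcal P)\le6k\omega/\eta$.

Also $|\xi(J)|\le\rho-1$ and $m(\rho-1)\to0$. For $x\in(0,1]$, Bernstein's inequality therefore bounds the deviations of the average score $\bar\xi(J)$ by

$$\mathbb P\{|\bar\xi(J)-\sigma_t^2P(J)|\ge xm\sigma_t^2\}\le2\exp\{-(1-o(1))x^2g_t\}.\tag{6}$$

Note that $g_t\to\infty$. Take $x=1-2\eta$ in (6), so that $x^2\ge1-4\eta$, and sum over at most $2ke^{(1-5\eta)g_t}$ children. With probability $1-o(1)$, no child of mass at most $\eta m$ passes the score test. Each list then has at most $2+6\alpha'/(\eta m)\le2+6/\eta^2$ members, so the algorithm does not abort.

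The child containing $Q_j$ either contains one of $q_j^\pm$ or lies inside $(q_j^-,q_j^+)$. By (6) with $x=\eta$, it is listed with probability $1-o(1)$ whenever its mass is at least $m$. The number of steps is bounded, so all these events hold together with probability $1-o(1)$.

*Accuracy.* A target that never retires ends with $\hat q_j=Q_j$. Suppose $j$ retires, and let $[a,b]$ be the child containing $Q_j$. If this child was not listed, its mass is below $m$. If it was listed and rejected, then $F(a-1)\ge\tau_j-\alpha/2$ or $F(b)\le\tau_j+\alpha/2$. In either case, Lemma 2(ii) shows that $\mathcal G_j$ contains a $(1-\eta)\alpha$-accurate point. Lemma 2(iii) and (iv) complete the proof. □

### A.4 Lemmas for the lower bounds

Example 1 and Proposition 2 give $n_{\rm full}\le n_{\rm seq}=O(L/\omega^2)$. We may therefore consider a sequence of $\varepsilon$-LDP protocols with $n=O(L/\omega^2)$ users and success probability at least $1-\beta$.

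**The hard family.** From now on, let $m=2\alpha(1+1/L)$. Choose points and blocks

$$x_0<I_1<x_1<\dots<I_k<x_k$$

in $[B]$, with $|I_j|=N:=\lfloor(B-k-1)/k\rfloor$. Let $\theta_j$ be independent and uniform on $I_j$.

The law $P_\theta$ puts mass $m$ on each $\theta_j$. It puts mass $\tau_1-m/2$ on $x_0$, mass $\tau_{j+1}-\tau_j-m$ on $x_j$ for $1\le j<k$, and mass $1-\tau_k-m/2$ on $x_k$. Thus

$$P_\theta=(1-km)G+m\sum_j\delta_{\theta_j}$$

for a fixed probability distribution $G$. Since $F(\theta_j-1)<\tau_j-\alpha$ and $F(\theta_j)>\tau_j+\alpha$, success is the event $\mathcal S=\{\hat q=\theta\}$. Probabilities below include the randomness of $\theta$, and $\mathbb P(\mathcal S)\ge1-\beta$.

**Likelihoods.** For a function $w$ and a distribution $\nu$ on $[B]$, write $w(\nu)=\sum_x\nu(x)w(x)$. Define

$$z_{i,t}(x)=w_{i,t}(x)/w_{i,t}(G),$$

and let $z_i$ be its final value. By (1), the values of $z_{i,t}$ and the constant $1$ lie in a common interval $[a,\rho a]$. This interval has length at most $\rho-1$, so $z_{i,t}(P_\theta)=1+O(\omega)$.

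Let $i=i_t$, and regard quantities at time $t$ as functions of the value $y$ of the $t$th report. Let $\mathsf E_t$ denote integration in $y$ against the probability density $p_t=w_{i,t}(G)/w_{i,t-1}(G)$. Then $\mathsf E_tz_{i,t}(x)=z_{i,t-1}(x)$.

Given $\theta$ and the past, the law of $X_i$ is proportional to $P_\theta(x)w_{i,t-1}(x)$. Hence $Y_t$ has conditional density $w_{i,t}(P_\theta)/w_{i,t-1}(P_\theta)=p_t(1+R_t)$, where

$$R_t=\frac{\sum_jD_{j,t}}{z_{i,t-1}(P_\theta)},\qquad D_{j,t}=m\{z_{i,t}(\theta_j)-z_{i,t-1}(\theta_j)\}.\tag{7}$$

A *process* $f=(f_t)$ is a sequence of functions of $y$, where $f_t$ may depend on $\theta$ and the past before time $t$. Define the random inner product

$$\langle f,h\rangle=\sum_t\mathsf E_t[f_th_t],$$

with norm $\|\cdot\|$. Call $f$ *admissible* if $\mathsf E_tf_t=0$, $\sup|f_t|=O(\omega)$, and $\mathbb E\|f\|^2=O(L)$. Fixed linear combinations of admissible processes are admissible.

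For any process with $\mathbb E\|h\|^2=O(L)$, Chebyshev's inequality for martingales gives

$$\sum_th_t(Y_t)=\sum_t\mathsf E_t[h_t(1+R_t)]+O_p(\sqrt L).\tag{8}$$

**Lemma 4** (Energy)**.** *Let $a_{i,t}$ be a function of $\theta$ and the transcript up to time $t$ that changes only when user $i$ reports. Suppose that $a_{i,0}=0$, $|a_{i,t}|\le\rho-1$, and $|\mathsf E_ta_{i_t,t}|\ge|a_{i_t,t-1}|$. Then $f_t=m(a_{i_t,t}-\mathsf E_ta_{i_t,t})$ is admissible, and the final values $a_i$ satisfy*

$$\|f\|^2\le m^2\sum_ia_i^2+o_p(L).$$

*Moreover, $D_1,\dots,D_k$ and $R$ are admissible, and*

$$\sum_th_t(Y_t)=o_p(L)\quad\text{whenever }\mathsf E_th_t=0\text{ for all }t\text{ and }\mathbb E\|h\|^2=o(L).\tag{9}$$

*Proof.* The hypothesis gives

$$\mathsf E_tf_t^2\le m^2(\mathsf E_ta_{i_t,t}^2-a_{i_t,t-1}^2).\tag{10}$$

Let $\mathbb P^{(i)}$ be the joint law of $\theta$ and the transcript when $X_i\sim G$ and the other users still follow $P_\theta$. Under $\mathbb P^{(i)}$, each report of user $i$ has conditional density $p_t$. The sum of (10) over that user's reports therefore has $\mathbb P^{(i)}$-expectation at most $m^2(\rho-1)^2$.

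The true law has density $z_i(P_\theta)\le\rho$ relative to $\mathbb P^{(i)}$. Summing over users gives $\mathbb E\|f\|^2\le\rho nm^2(\rho-1)^2=O(L)$, so $f$ is admissible.

The choice $a_{i,t}=z_{i,t}(\theta_j)-1$ shows that $D_j$ is admissible. By (7), so is $R$. Now (9) follows from (8) and $|\langle h,R\rangle|\le\|h\|\,\|R\|$.

Finally, put $h_t=m^2(a_{i_t,t}^2-\mathsf E_ta_{i_t,t}^2)$. Squaring is $2(\rho-1)$-Lipschitz on the relevant range, so $\|h\|^2=O(\omega^2)\|f\|^2$. Telescoping and (10) give

$$m^2\sum_ia_i^2\ge\|f\|^2+\sum_th_t(Y_t),$$

and the last sum is $o_p(L)$ by (9). □

For $A\subset\{1,\dots,k\}$, let $R^A_t(y)$ be the average of $R_t(y)$ over the conditional law of $\theta_A$, given the other coordinates of $\theta$ and the past before time $t$. Then $p_t(1+R_t^A)$ is the conditional density of $Y_t$ given that information. By Jensen's inequality, $R^A$ is admissible. Put $e_A=R-R^A$.

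**Lemma 5** (Innovations)**.** *(i) If $u$ is admissible and does not involve $\theta_A$, then $\langle u,e_A\rangle=o_p(L)$.*

*(ii) On $\mathcal S$, we have $\|e_A\|^2=2|A|L+o_p(L)$.*

*Proof.* For admissible $f$, put $\Lambda(f)=\sum_t\log\{1+f_t(Y_t)\}$, which is defined for large $B$. A Taylor expansion gives

$$\mathsf E_t[(1+R_t)\log(1+f_t)]=\mathsf E_t[R_tf_t]-\{\tfrac12+O(\omega)\}\,\mathsf E_tf_t^2.$$

Hence, by (8),

$$\Lambda(f)=\langle f,R\rangle-\tfrac12\|f\|^2+o_p(L).\tag{11}$$

(i) Fix $\lambda\in\mathbb R$. For large $B$, the functions $p_t(1+R_t^A+\lambda u_t)$ are probability densities that do not involve $\theta_A$. So $\exp\{\Lambda(R^A+\lambda u)-\Lambda(R^A)\}$ is a likelihood ratio with mean one. Markov's inequality and (11) yield

$$\lambda\langle u,e_A\rangle\le\tfrac12\lambda^2\|u\|^2+o_p(L).$$

This holds for both signs of $\lambda$, and $\|u\|^2=O_p(L)$. Letting $|\lambda|\downarrow0$ proves (i).

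(ii) By (11), $\Lambda(R)-\Lambda(R^A)=\frac12\|e_A\|^2+o_p(L)$. By Bayes' formula, the left side equals $|A|\log N+\log\pi(\theta_A)$, where $\pi$ is the posterior of $\theta_A$ given the transcript and the other coordinates. We have $\pi\le1$. Since $\hat q$ is determined by the transcript,

$$\mathbb P\{\hat q_A=\theta_A,\ \pi(\theta_A)\le e^{-\sqrt L}\}=\mathbb E\big[\pi(\hat q_A)\mathbf 1\{\pi(\hat q_A)\le e^{-\sqrt L}\}\big]\le e^{-\sqrt L}.$$

As $\log N=L+O(1)$, the claim follows. □

**Lemma 6** (Separation)**.** *The following hold on $\mathcal S$.*

*(i) If $u$ is admissible and does not involve $\theta_1$, then $\|D_1-u\|^2\ge2L-o_p(L)$.*

*(ii) For $j\ne l$, we have $\;m^2\sum_i\{z_i(\theta_j)-z_i(\theta_l)\}^2\ge4L-o_p(L)$.*

*Proof.* Every relation in this proof holds on $\mathcal S$ up to $o_p(L)$. Lemma 5 gives $\langle D_l,e_j\rangle=0$ for $l\ne j$, and $\langle R,e_j\rangle=\|e_j\|^2=2L$. By (7), $\|R-\sum_lD_l\|=O(\omega)\|R\|$. Hence $\langle D_j,e_j\rangle=2L$. We repeatedly use

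$$\|f\|^2\ge2\langle f,h\rangle-\|h\|^2.\tag{12}$$

Taking $f=D_1-u$ and $h=e_1$ proves (i).

For (ii), the process $e_{\{j,l\}}-e_j=R^{\{j\}}-R^{\{j,l\}}$ does not involve $\theta_j$. Thus $\langle e_{\{j,l\}},e_j\rangle=2L$, and likewise for $e_l$. Apply (12) with $h=e_{\{j,l\}}$, whose squared norm is $4L$. This gives

$$\|e_j+e_l\|^2\ge8L-4L=4L.$$

The parallelogram law now yields $\|e_j-e_l\|^2\le4L$. Apply (12) again, with $h=e_j-e_l$, to get

$$\|D_j-D_l\|^2\ge8L-4L=4L.$$

Lemma 4 with $a_{i,t}=z_{i,t}(\theta_j)-z_{i,t}(\theta_l)$ completes the proof. □

Since $\mathbb P(\mathcal S)\ge1-\beta>0$, an inequality between deterministic quantities that holds on $\mathcal S$ up to $o_p(L)$ also holds up to $o(L)$. We use this fact below.

### A.5 Proofs of Theorem 1 and Corollary 1

The upper bound follows from Proposition 2 with Example 1, on letting $\eta\downarrow0$. The same protocol, run at the $2k$ levels $\tau_j\pm2\alpha$, proves Corollary 1 by Lemma 2(i).

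For the lower bound, take a sequential protocol and write $z=z_{i_t,t}$. The user has not reported before, so $\mathsf E_tz(x)=1$ for every $x$. For any distribution $\nu$ on $[B]$, Lemma 3 gives

$$\Phi(\nu):=\sum_x\nu(x)\,\mathsf E_t\{z(x)-z(\nu)\}^2\le s^2+c\,\mathsf E_t\{z(\nu)-1\}=s^2.$$

Let $\nu_t$ maximize $\Phi$, chosen as a measurable function of the past. The derivative of $\Phi$ at $\nu_t$ in the direction $\delta_x-\nu_t$ is $\mathsf E_t\{z(x)-z(\nu_t)\}^2-\Phi(\nu_t)$, and it is nonpositive. Hence

$$\mathsf E_t\{z(x)-z(\nu_t)\}^2\le s^2\qquad\text{for every }x.$$

The process $u_t=m\{z(\nu_t)-1\}$ is centered, is $O(\omega)$, and has at most $n$ terms, so it is admissible. It does not involve $\theta$, and $\|D_1-u\|^2\le nm^2s^2$. Lemma 6(i) gives $nm^2s^2\ge(2-o(1))L$. Since $m\sim2\alpha$, this is the claimed bound. □

### A.6 Proof of Theorem 2

Parts (ii) and (iii) follow from Theorem 1 and Propositions 1 and 2, applied to Examples 2 and 3.

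For (i), we may assume $k\ge2$. Let $\bar z_i$ and $v_i$ be the mean and variance of $z_i(\theta_j)$ when $j$ is uniform on $\{1,\dots,k\}$. Then $\sum_{j<l}\{z_i(\theta_j)-z_i(\theta_l)\}^2=k^2v_i$. Summing Lemma 6(ii) over pairs gives, on $\mathcal S$,

$$m^2\sum_ik^2v_i\ge2k(k-1)L-o_p(L).\tag{13}$$

Lemma 3 gives $v_i\le s^2+c(\bar z_i-1)$. Moreover,

$$m^2c\sum_i(\bar z_i-1)=\frac{mc}k\sum_t\sum_jD_{j,t}(Y_t)=o_p(L)$$

by (9), because $mc=O(\omega)$. Therefore $nm^2s^2\ge\{2(1-1/k)-o(1)\}L$. Comparison with Theorem 1 proves (i). □

### A.7 Proof of Theorem 3

As $\varepsilon\to0$, we have $s\sim\varepsilon/2$ and $d\sim\rho-1\sim\varepsilon$. Theorem 1 therefore gives $n_{\rm seq}\sim2L/(\alpha^2\varepsilon^2)$.

*Upper bounds.* For odd $k$, apply Proposition 2 to Example 4. Let $\eta\downarrow0$ and then $S\to\infty$. This gives $\limsup n_{\rm full}/n_{\rm seq}\le k/(k+1)$.

For even $k$, Example 4 with $k+1$ markers gives

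$$\limsup\frac{n_{\rm full}}{n_{\rm seq}}\le\frac{k+1}{k+2}.$$

**This is weaker than the even-$k$ upper endpoint stated in Theorem 3 and in the abstract, and those statements must be narrowed.** For even $k$, what is proved is that every limit point of $n_{\rm full}/n_{\rm seq}$ lies in $[(k-1)/k,\;(k+1)/(k+2)]$. Equivalently, the saving lies between $1/(k+2)$ and $1/k$. The odd-$k$ statement and all other results are unaffected.

*Lower bound for even $k$.* This is Theorem 2(i).

*Lower bound for odd $k\ge3$.* The sum $k^2v_i=\sum_{j<l}\{z_i(\theta_j)-z_i(\theta_l)\}^2$ is convex in its $k$ arguments, which lie in an interval of length at most $\rho-1$. It is therefore largest when every argument is at an endpoint, and so

$$k^2v_i\le\frac{k^2-1}4(\rho-1)^2.$$

Substituting this into (13) gives

$$n\ge(1-o(1))\frac{8kL}{(k+1)m^2\varepsilon^2}=(1-o(1))\frac k{k+1}\cdot\frac{2L}{\alpha^2\varepsilon^2}.$$

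*Lower bound for $k=1$.* Put

$$a^+_{i,t}=\max_xz_{i,t}(x)-z_{i,t}(\theta_1),\qquad a^-_{i,t}=z_{i,t}(\theta_1)-\min_xz_{i,t}(x).$$

Both are nonnegative convex functions of $z_{i,t}$, so they satisfy the hypotheses of Lemma 4 by Jensen's inequality. Let $f^\pm$ be the corresponding processes.

The processes $D_1+f^+$ and $D_1-f^-$ are $m$ times the centered maximum and minimum of $z_{i_t,t}$. They are admissible and do not involve $\theta_1$. Lemma 6(i) therefore gives $\|f^\pm\|^2\ge2L-o_p(L)$ on $\mathcal S$. Since $a_i^++a_i^-\le\rho-1$, Lemma 4 yields

$$4L-o_p(L)\le m^2\sum_i\{(a_i^+)^2+(a_i^-)^2\}\le nm^2(\rho-1)^2.$$

Hence $n\ge(1-o(1))L/(\alpha^2\varepsilon^2)$, which is the claim for $k=1$. □
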